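# Universal Lookback Windows: A Shrinkage Characterization of No-Regret Portfolio Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many portfolio rules optimize a weighted average of past performance. We determine which weights make such a rule universal, that is, able to match the best constant rebalanced portfolio on every bounded return sequence. A weighting scheme is universal if and only if it is asymptotically a recursive shrinkage estimator: each new observation is shrunk toward an average of earlier estimates, and no earlier estimate is overused. The weights may vary with time and may be negative. The condition is necessary for every strategy that follows the weighted mean. For a rolling window of fixed shape, it says that the reciprocal of the Laplace transform of the shape is a Bernstein function. Mixtures of exponential windows are therefore universal, whereas Gaussian windows and all shapes of bounded support suffer linear regret even as their length grows. We also show that the minimax regret per period with $N$ assets and lookback $M$ is asymptotically $(N-1)\log M/(2M)$, that a truncated exponential window nearly attains it, and that no nonnegative weighting makes Follow-the-Regularized-Leader strongly adaptive.**

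***Index Terms*—Follow-the-regularized-leader, lookback window, shrinkage estimator, mean-variance portfolio, universal portfolio.**

## I. Introduction

Cover's universal portfolio [1] showed that an investor who knows nothing about the market can match the growth rate of the best constant rebalanced portfolio (BCRP) chosen in hindsight. For bounded returns, the same guarantee is available from Follow-the-Regularized-Leader (FTRL), which minimizes the sum of all past losses plus a quadratic penalty [2], [3]. Practitioners use a rule of the same form, the mean-variance portfolio (MVP) [4]. However, they usually estimate its inputs on a rolling window, which may be flat, tapered or exponential.

Shi and Palomar [5] connected these two traditions. They observed that optimistic FTRL is approximately an MVP with shrinkage estimators, and they read the strongly adaptive meta-algorithm [6] in their SAOFTRL framework as a way of choosing the lookback window. Each window in that framework grows from a fixed starting date. Their interpretation raises a basic question: which other ways of weighting the past carry a worst-case guarantee?

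To our knowledge, earlier answers concern particular schemes. The expanding window is covered by the be-the-leader argument [7], and exponential discounting has regret guarantees as well [8], [9]. In the other direction, Zapechelnyuk [10] showed that better-reply dynamics fail under bounded recall. Schneider and Vodrahalli [11] proved that a flat sliding window gives linear regret to every mean-based algorithm, in the sense of [12]. They obtained the optimal rate for linear losses by averaging restarted algorithms instead. These results leave open whether a sliding window can be repaired by reweighting its observations. Filtered payoffs have also been studied in game dynamics through passivity [13], but passivity does not decide our question (Section VI).

We settle the question for all data-independent weights. The answer joins the two notions that [5] treats side by side: the universal lookback schemes are, asymptotically, exactly the recursive shrinkage estimators.

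The proof draws on potential theory. Small regret forces an approximate version of Hopf's maximal inequality [14]. Kernels that obey an exact maximum principle are described by Hunt's theorem [15] and its matrix versions [16], and related positivity results appear in feedback stability [17] and Volterra equations [18]. We borrow the classical continuation of the resolvent from this theory. The exact theorems do not apply here, because regret controls the weights only on average, up to an error that says nothing about an inverse of the weight matrix. We therefore restore exact positivity after every continuation step, using a duality argument in the spirit of the dense model theorem [19], [20].

Our contributions are the following.

- We characterize the universal weighting schemes, with no assumption of stationarity, monotonicity or positivity (Theorem 1). We also bound the regret of every shrinkage scheme explicitly (Theorem 2).
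- We find the minimax regret of portfolio selection with a finite lookback, and nearly attain it with one convex problem per period (Theorem 3).
- We give frequency-domain and Laplace-domain tests for rolling windows (Theorem 4). No fixed taper repairs a sliding window.
- We prove that nonnegative weights cannot make FTRL strongly adaptive (Theorem 5). The meta-algorithm of [5] thus cannot be replaced by a better nonnegative window.

Section II sets up the problem, and Section III proves the characterization. Section IV treats a finite lookback. Section V covers rolling and adaptive windows, Section VI gives examples, and Section VII concludes. Longer proofs are in the Appendix.

## II. Preliminaries

### A. Weighted Follow-the-Regularized-Leader

There are $N\ge2$ assets, and we write $d=N-1$. A *market* is a sequence of return vectors $\mathbf r_t\in[-\delta,\delta]^N$, where $0<\delta<1$. Before seeing $\mathbf r_t$, a deterministic strategy selects $\mathbf b_t$ in the simplex $\Delta$. Its loss is $f_t(\mathbf b_t)$, where $f_t(\mathbf b)=\ell(\mathbf r_t^\top\mathbf b)$.

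*Assumption 1:* The function $\ell$ is twice continuously differentiable on $[-\delta,\delta]$, with $\ell(0)=0$, $\ell'(0)=-1$, $|\ell'|\le G$ and $0<m\le\ell''\le L$.

This assumption holds throughout. It covers the Kelly loss $\ell(x)=-\log(1+x)$, for which $G^2/m=(1+\delta)^2/(1-\delta)^2$. It also covers the mean-variance loss $\ell(x)=-x+\lambda x^2/2$ with $\lambda>0$. The regret on an interval $I$ is

$$R_I=\sum_{t\in I}f_t(\mathbf b_t)-\min_{\mathbf u\in\Delta}\sum_{t\in I}f_t(\mathbf u).\tag{1}$$

Given a strictly lower triangular matrix $\mathbf W$ and $\beta>0$, *weighted FTRL* selects

$$\mathbf b_t\in\arg\min_{\mathbf b\in\Delta}\ \sum_{s<t}W_{ts}f_s(\mathbf b)+\psi(\mathbf b),\qquad\psi(\mathbf b)=\frac\beta2\|\mathbf b\|_2^2.\tag{2}$$

Ties, which require negative weights, may be broken arbitrarily. For the mean-variance loss, the objective is

$$\tfrac12\mathbf b^\top(\lambda\boldsymbol\Sigma_t+\beta\mathbf I)\mathbf b-\mathbf b^\top\boldsymbol\mu_t,\tag{3}$$

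where $\boldsymbol\mu_t=\sum_sW_{ts}\mathbf r_s$ and $\boldsymbol\Sigma_t=\sum_sW_{ts}\mathbf r_s\mathbf r_s^\top$. This is the MVP of [5] with weighted moments.

### B. Weighting Schemes and Mean-Based Strategies

For $\mathbf x\in\mathbb R^T$, let $\langle\mathbf x\rangle=\frac1T\sum_tx_t$. Products and functions of vectors act entrywise, and $x_\pm=\max\{\pm x,0\}$. We use two matrix norms:

$$\|\mathbf A\|_\infty=\max_t\sum_s|A_{ts}|,\qquad\|\mathbf A\|_\square=\max_{\|\mathbf x\|_\infty\le1}\langle|\mathbf A\mathbf x|\rangle.$$

The second is a form of the cut norm. Two weight matrices are close in this norm when, on each bounded data sequence, their estimates are close on average over time.

*Definition 1:* A *weighting scheme* is a sequence of real, strictly lower triangular $T_n\times T_n$ matrices $\mathbf W_n$ such that

$$C:=\sup_n\|\mathbf W_n\|_\infty<\infty,\qquad\langle|\mathbf W_n\mathbf 1-\mathbf 1|\rangle\to0.\tag{4}$$

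A sequence of strategies with horizons $T_n$ is *universal* if the supremum of $R_{[T_n]}/T_n$ over all markets tends to zero.

Condition (4) says that the weights sum to one on average, which allows a warm-up period. It forces $T_n\to\infty$, since the first row is zero. The next definition adapts a notion of [12].

*Definition 2:* A sequence of strategies is *mean-based* for $(\mathbf W_n)$ if, for every $\epsilon>0$, there is an $a\in(0,\delta]$ with the following property. For all large $n$ and all $\mathbf g\in[-1,1]^{T_n}$, in the market $\mathbf r_t=ag_t\mathbf e_1$, all but at most $\epsilon T_n$ periods satisfy

$$(\mathbf W_n\mathbf g)_t>\epsilon\ \Rightarrow\ b_{t,1}\ge1-\epsilon,\qquad(\mathbf W_n\mathbf g)_t<-\epsilon\ \Rightarrow\ b_{t,1}\le\epsilon.$$

The definition concerns only markets with one risky asset and small returns. Any MVP built on $\boldsymbol\mu_t$ satisfies it if its risk matrix has entries $O(a^2)+o(1)$ on these markets, because the mean then dominates the objective. An optimistic hint of vanishing relative weight does not affect it.

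### C. Recursive Shrinkage Estimators

Fix a gain $\kappa\in(0,1]$. Given observations $y_1,y_2,\dots$, consider the recursion

$$\theta_t^{\rm tar}=\sum_{s<t}H_{ts}\theta_s^{\rm sh},\qquad\theta_t^{\rm sh}=\kappa y_t+(1-\kappa)\theta_t^{\rm tar}.\tag{5}$$

*Definition 3:* A *target matrix* for $\kappa$ is a nonnegative, strictly lower triangular matrix $\mathbf H$ whose row sums are at most one and whose column sums $c_s$ satisfy $(1-\kappa)c_s\le1$.

The row condition makes each target a convex combination of earlier estimates and zero. The column condition says that each estimate enters later estimates with total direct weight at most one. The forecast available before period $t$ is $\theta_t^{\rm tar}=(\mathbf V\mathbf y)_t$, where

$$\mathbf V=\kappa\mathbf H\big(\mathbf I-(1-\kappa)\mathbf H\big)^{-1}=\mathbf H\big(\kappa\mathbf I+(1-\kappa)\mathbf V\big).\tag{6}$$

We call $\mathbf V$ a *shrinkage matrix* and write $\mathcal S_\kappa$ for the set of these matrices of a given size. They are nonnegative, with row sums at most one. Taking $H_{t,t-1}=1$ gives the exponentially weighted moving average (EWMA).

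## III. Characterization of Universal Schemes

### A. Main Result

**Theorem 1:** For a weighting scheme $(\mathbf W_n)$, the following are equivalent.

(a) Weighted FTRL is universal for some sequence $\beta_n>0$.

(b) Some mean-based sequence of strategies is universal.

(c) For every $\kappa\in(0,1)$, $\ \min_{\mathbf V\in\mathcal S_\kappa}\|\mathbf W_n-\mathbf V\|_\square\to0$.

If (c) fails, then for every mean-based sequence there is a $c>0$ such that, for infinitely many $n$, its total loss is at least $cT_n$ in some market where assets $2,\dots,N$ have zero return.

We call a scheme *universal* when these conditions hold. By (c), this property does not depend on $N$, $\delta$ or $\ell$. Under the Kelly loss, the last statement says that wealth decays exponentially in a market where holding cash would preserve it.

### B. Regret of Shrinkage Schemes

Sufficiency rests on the following bound, proved in Appendix A.

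**Theorem 2:** Let $\kappa\in(0,1)$, let $\mathbf H$ be a target matrix for $\kappa$, and put $\chi=\sum_{s=1}^T(1-c_s)_+$. On every market, weighted FTRL with the matrix $\mathbf V$ in (6) satisfies

$$R_{[T]}\le\frac{G^2d}{2m}\left[\kappa T+\chi\log\Big(1+\frac{2m\delta^2}{(1-\kappa)\beta}\Big)\right]+\frac\beta2\Big(T+\frac\chi\kappa\Big).\tag{7}$$

The be-the-leader argument [7] and the log-determinant argument [2] telescope from one period to the next. In our proof, both telescope along the entries of $\mathbf H$. Appendix B deduces (c)$\Rightarrow$(a) from Theorem 2 and also proves (a)$\Rightarrow$(b).

### C. Necessity of Shrinkage

Fix a mean-based sequence. Let $\rho_n\ge0$ be the supremum of its average loss over markets in which only asset 1 has nonzero returns. The portfolio $\mathbf e_2$ has zero loss in these markets, so (b) implies $\rho_n\to0$. We derive (c) from $\rho_n\to0$ alone, which also proves the last statement of Theorem 1.

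We suppress the index $n$. A sequence of vectors or matrices is *bounded* if its $\|\cdot\|_\infty$ norms are bounded. We write $\mathbf A\approx\mathbf B$ when $\|\mathbf A-\mathbf B\|_\square\to0$. Right multiplication by bounded matrices preserves this relation. Let $\sigma_\gamma(x)=\min\{1,x_+/\gamma\}$. The next three lemmas are proved in Appendix C. The first two assume $\rho_n\to0$.

*Lemma 1:* For every bounded $\mathbf g$ and all fixed $c\in\mathbb R$ and $\gamma\in(0,1]$,

$$\big\langle(\mathbf g-c)\,\sigma_\gamma(\mathbf W\mathbf g-c)\big\rangle\ge-o(1).\tag{8}$$

Moreover, if $\mathbf A$ and $\mathbf B$ are bounded and $\mathbf A\approx\mathbf B$, then $\mathbf W\mathbf A\approx\mathbf W\mathbf B$.

*Lemma 2:* Let $\kappa\in(0,1]$, and let $\mathbf A$ be bounded with

$$\big(\kappa\mathbf I+(1-\kappa)\mathbf W\big)\mathbf A\approx\mathbf W.\tag{9}$$

Then, uniformly over $\mathbf x\in[0,1]^T$,

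$$\langle(\mathbf A\mathbf x)_-\rangle\to0,\qquad\langle(\mathbf A\mathbf x-1)_+\rangle\to0,\qquad(1-\kappa)\langle\mathbf A\mathbf x\rangle\le\langle\mathbf x\rangle+o(1).$$

*Lemma 3:* Let $\mathbf A$ be any strictly lower triangular matrix, and let $\nu=\max_{\mathbf x\in[0,1]^T}\langle(\mathbf A\mathbf x)_-\rangle$. For every integer $J\ge1$,

$$\inf_{\mathbf P}\|\mathbf A-\mathbf P\|_\square\le\frac{\|\mathbf A\|_\infty}{\sqrt J}+2^J\nu,\tag{10}$$

where $\mathbf P$ ranges over nonnegative, strictly lower triangular matrices.

*Proof of (c):* Call $\kappa$ *attained* if (9) holds with $\mathbf A$ a sequence of target matrices for $\kappa$.

*Step 1: If a bounded, strictly lower triangular $\mathbf A$ satisfies (9), then $\kappa$ is attained.* Lemmas 2 and 3 give a nonnegative, strictly lower triangular $\mathbf P\approx\mathbf A$. Rescale each row whose sum exceeds one so that it sums to one. The result $\mathbf P'$ satisfies

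$$\|\mathbf P-\mathbf P'\|_\square\le\langle(\mathbf P\mathbf 1-1)_+\rangle\le\langle(\mathbf A\mathbf 1-1)_+\rangle+\|\mathbf P-\mathbf A\|_\square\to0.$$

If $\kappa=1$, put $\mathbf H=\mathbf P'$. Otherwise, let $\mathbf c$ be the vector of column sums of $\mathbf P'$, and let $\mathbf x$ indicate the columns with $(1-\kappa)c_s>1$. By Lemma 2,

$$\langle((1-\kappa)\mathbf c-1)_+\rangle=(1-\kappa)\langle\mathbf P'\mathbf x\rangle-\langle\mathbf x\rangle\le o(1).$$

Rescaling these columns to sum to $1/(1-\kappa)$ thus removes total mass $o(T)$. In both cases we obtain a target matrix $\mathbf H\approx\mathbf A$. Lemma 1 gives $\mathbf W\mathbf H\approx\mathbf W\mathbf A$, so $\mathbf H$ satisfies (9).

*Step 2: Every $\kappa\in(0,1]$ is attained.* Step 1 with $\mathbf A=\mathbf W$ shows that $1$ is attained. Suppose that $\mathbf H$ attains $\kappa$, and let $q\in[2/3,1)$. The Neumann series shows that $\mathbf Q=(q\mathbf I+(1-q)\mathbf H)^{-1}$ has $\|\mathbf Q\|_\infty\le1/(2q-1)\le3$. For $\mathbf A=\mathbf H\mathbf Q$, we have

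$$\big(q\kappa\mathbf I+(1-q\kappa)\mathbf W\big)\mathbf A-\mathbf W=q\Big[\big(\kappa\mathbf I+(1-\kappa)\mathbf W\big)\mathbf H-\mathbf W\Big]\mathbf Q\approx\mathbf 0.$$

The identity is checked by multiplying on the right by $\mathbf Q^{-1}$. By Step 1, $q\kappa$ is attained. Finitely many such steps reach any given gain.

*Step 3: Conclusion.* If $\mathbf H$ attains $\kappa$, then $\mathbf W(\mathbf I-(1-\kappa)\mathbf H)\approx\kappa\mathbf H$. Multiply on the right by $(\mathbf I-(1-\kappa)\mathbf H)^{-1}$, whose $\|\cdot\|_\infty$ norm is at most $1/\kappa$. This gives $\mathbf W\approx\mathbf V$ with $\mathbf V\in\mathcal S_\kappa$. □

## IV. Efficient Algorithm With a Finite Lookback

A strategy has *lookback $M$* if $\mathbf b_t$ depends only on $t$ and $\mathbf r_{t-M},\dots,\mathbf r_{t-1}$, where $\mathbf r_s=\mathbf 0$ for $s\le0$. The *regret rate* of a strategy is

$$\bar\rho=\sup_{\text{markets}}\ \limsup_{T\to\infty}R_{[T]}/T.$$

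Theorem 1 suggests fitting a shrinkage window inside the available $M$ periods. Algorithm 1 uses an EWMA whose time constant is about $M/\log M$.

> **Algorithm 1** Truncated Exponential FTRL
>
> 1. Given $M\ge3$, set $\varepsilon=1/(M\log M)$, $\kappa=1-\varepsilon^{1/M}$ and $\beta=1/M$.
> 2. In period $t$, select the minimizer over $\Delta$ of $\ \sum_{k=1}^M\kappa(1-\kappa)^{k-1}f_{t-k}(\mathbf b)+\frac\beta2\|\mathbf b\|_2^2$.

The algorithm solves one strongly convex problem per period. For the mean-variance loss, the moments in (3) can be updated in $O(N^2)$ operations.

**Theorem 3:** Fix $N$, $\delta$ and $\ell$. As $M\to\infty$, Algorithm 1 satisfies

$$\bar\rho\le\frac{G^2}{m}\cdot\frac{N-1}{2M}\big(\log M+\log\log M+O(1)\big).\tag{11}$$

Under the Kelly loss, every strategy with lookback $M$ satisfies

$$\bar\rho\ge\frac{N-1}{2M}\big(\log M-\log\log M-O(1)\big).\tag{12}$$

The proof is in Appendix D. The Dirichlet$(1/2)$ universal portfolio has regret at most $\frac{N-1}2\log(M+1)+\log2$ over $M$ periods [21]. Restarting it every $M$ periods shows that the leading term of (12) is exact. Algorithm 1 attains this term up to the factor $G^2/m=1+O(\delta)$, without restarts or integration over the simplex.

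## V. Connection With Lookback Windows

### A. Rolling Windows

A *rolling scheme* has $W_{ts}=w_{t-s}$, where the real sequence $(w_k)_{k\ge1}$ depends on $n$ and satisfies

$$\sum_kw_k=1,\qquad\sup_n\sum_k|w_k|<\infty,\qquad\sum_k|w_k|\min\{k,T\}=o(T).$$

The last condition makes the warm-up negligible and implies (4). Write $\hat w(\omega)=\sum_kw_ke^{-i\omega k}$.

The scheme has *shape* $p$, where $p\in L^1(0,\infty)$ and $\int p=1$, if $w_k=\int_{(k-1)/M}^{k/M}p$ with $M\to\infty$ and $T/M\to\infty$. The warm-up condition then holds by dominated convergence. Let $\tilde p(s)=\int_0^\infty e^{-sx}p(x)\,dx$. A *Bernstein function* is a finite function on $s>0$ of the form $c_0+c_1s+\int_0^\infty(1-e^{-sx})\Pi(dx)$, with $c_0,c_1\ge0$ and $\Pi$ a positive measure [22].

**Theorem 4:** (i) A rolling scheme is universal if and only if, for every $\kappa\in(0,1)$, there are probability vectors $(h_k)_{k\ge1}$, depending on $n$, such that

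$$\sup_\omega\left|\hat w(\omega)-\frac{\kappa\hat h(\omega)}{1-(1-\kappa)\hat h(\omega)}\right|\to0.\tag{13}$$

(ii) A rolling scheme of shape $p$ is universal if and only if $1/\tilde p$ is a Bernstein function.

Part (i) says that a universal window is close to a recursive filter with nonnegative feedback coefficients. The shapes in part (ii) are the geometrically infinitely divisible densities of [23]. They must pass three simple tests.

*Corollary 1:* A universal shape $p$ is nonnegative. If $X$ has density $p$, then $\mathbb Ee^{sX}=\infty$ for some $s>0$, so $p$ has unbounded support. If $\mathbb EX^2<\infty$, the standard deviation of $X$ is at least its mean.

Both results are proved in Appendix E. There is also a simple sufficient condition for a fixed window.

*Proposition 1:* Let $w_k>0$, $\sum_kw_k=1$ and $w_k^2\le w_{k-1}w_{k+1}$ for $k\ge2$. Then weighted FTRL with $W_{ts}=w_{t-s}$ has

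$$\bar\rho\le\frac{G^2d}{2m}\cdot\frac{w_1^2}{w_2}+\frac\beta2.$$

*Proof:* Put $w_0=w_1^2/w_2$ and $u_k=w_k/w_0$. Kaluza's theorem [24] states that a positive log-convex sequence with $u_0=1$ satisfies $(\sum_{k\ge0}u_kz^k)^{-1}=1-\sum_{k\ge1}a_kz^k$ with $a_k\ge0$. Comparing coefficients gives $a_k\le u_k$, so we may set $z=1$. This yields $\sum_ka_k=1-\kappa$, where $\kappa=w_0/(1+w_0)\le w_0$.

With $h_k=a_k/(1-\kappa)$, we obtain $\hat w=\kappa\hat h/(1-(1-\kappa)\hat h)$. Theorem 2 therefore applies with $H_{ts}=h_{t-s}$ and $\chi=\sum_kh_k\min\{k,T\}=o(T)$. □

### B. Adaptive Lookback Windows

The strongly adaptive regret is $\text{SA-R}_T^{(\tau)}=\max_{|I|=\tau}R_I$, over intervals $I\subseteq[T]$ [6]. SAOFTRL controls it by mixing portfolios from logarithmically many windows. Since mixtures of exponential windows are log-convex, one might hope to mix the windows first and solve a single problem. The next theorem, proved in Appendix F, rules this out.

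**Theorem 5:** There is a $c>0$, depending only on $N$, $\delta$ and $\ell$, with the following property. Let $\mathbf W$ be any nonnegative, strictly lower triangular $T\times T$ matrix, let $\beta>0$, and let $1\le\tau\le T$. If weighted FTRL has $\text{SA-R}_T^{(\tau)}\le c\tau$ on every market, then $R_{[T]}\ge cT/\tau$ on some market.

The rows need not be normalized, so time-varying regularization weights are covered. A bound of order $\sqrt\tau\,\mathrm{polylog}\,T$ for all $\tau$ is thus impossible: applied at a polylogarithmic $\tau$, it would force $R_{[T]}\ge T/\mathrm{polylog}\,T$.

## VI. Numeric Examples

All values in this section are computed in closed form. Table I classifies common shapes. The negative verdicts follow from Corollary 1. For the positive ones, $\tilde p$ is a Stieltjes function, and the reciprocal of a nonzero Stieltjes function is a Bernstein function [22, Ch. 7].

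**TABLE I. Universality of Common Window Shapes**

| Window | $p(x)$, up to scaling | Universal | Reason |
|---|---|---|---|
| Flat | $\mathbb 1[x\le1]$ | No | Bounded support |
| Triangular | $(1-x)_+$ | No | Bounded support |
| Half-Gaussian | $e^{-x^2/2}$ | No | Std./mean $\approx0.76$ |
| EWMA applied twice | $xe^{-x}$ | No | Std./mean $\approx0.71$ |
| Trend-corrected EWMA | $(2-x)e^{-x}$ | No | Negative values |
| EWMA | $e^{-x}$ | Yes | $1/\tilde p=1+s$ |
| Sum of EWMAs | $\sum_i\alpha_ie^{-\lambda_ix}$, $\alpha_i>0$ | Yes | Exponential mixture |
| Power law | $(1+x)^{-\alpha}$, $\alpha>1$ | Yes | Exponential mixture |

Algorithm 1 does not contradict Corollary 1. It is truncated after about $\log M$ time constants, so its shape changes with $M$.

*a) Size of the failure:* Take a flat window of length $M$ and a risky asset with return $a\cos(3\pi t/(2M))$. As $M\to\infty$, the window mean lags the return by the phase $3\pi/4$. Holding the asset exactly when this mean is positive earns $a\cos(3\pi/4)/\pi\approx-0.225a$ per period.

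*b) Passivity is insufficient:* The Fourier transform of the triangular shape has real part $2(1-\cos\xi)/\xi^2\ge0$. The preceding attack therefore produces a negative limiting mean return at no frequency $\xi/M$. The window nevertheless fails to be universal.

*c) Kalman windows:* Suppose returns are modeled as white noise plus a sum of independent AR(1) drifts with coefficients $1=\phi_1>\dots>\phi_J>0$. In the variable $x=z+1/z$, the pseudo-spectrum is
$$\sigma^2+\sum_i\frac{\sigma_i^2/\phi_i}{\phi_i+1/\phi_i-x}.$$
It increases between its poles, so its zeros $\vartheta_i$ in $|z|<1$ interlace: $\phi_1>\vartheta_1>\dots>\phi_J>\vartheta_J>0$. By spectral factorization, the steady-state Kalman predictor satisfies

$$1-\sum_kw_kz^k=\prod_i\frac{1-\phi_iz}{1-\vartheta_iz}.$$

Partial fractions give $w_k=\sum_i\alpha_i\vartheta_i^{k-1}$, where $\alpha_i=-\prod_j(\vartheta_i-\phi_j)/\prod_{j\ne i}(\vartheta_i-\vartheta_j)>0$ by interlacing. This is a standard computation, and the case $J=1$ is due to Muth [25]. The weights are log-convex and sum to one. The statistically optimal linear forecast under this model thus carries the worst-case guarantee of Proposition 1 even when the model is wrong.

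## VII. Conclusion and Future Directions

A scheme for weighting the past supports a universal portfolio exactly when it is asymptotically a recursive shrinkage estimator. This criterion decides every fixed window shape and leads to a nearly minimax rule for a finite lookback. Strong adaptivity requires more than one nonnegative weighting.

Three questions remain. The proof of Theorem 1 gives only a weak quantitative relation between regret and distance to $\mathcal S_\kappa$, and we do not know whether a polynomial relation holds. We also do not know whether the factor $G^2/m$ in (11) is needed for Algorithm 1 under the Kelly loss. Finally, our results exclude weights that depend on the returns, as well as transaction costs.

## Appendix

### A. Proof of Theorem 2

Put $H_{t0}=1-\sum_{s\ge1}H_{ts}\ge0$. Then $\sum_tH_{t0}=\sum_s(1-c_s)\le\chi$. Define

$$F_t=\sum_sV_{ts}f_s+\psi,\qquad F_t^+=\kappa f_t+(1-\kappa)F_t,\qquad F_0^+=(1-\kappa)\psi.$$

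By (6),

$$F_t=\sum_{s=0}^{t-1}H_{ts}F_s^++\kappa\psi.\tag{14}$$

Fix $\mathbf u\in\Delta$. Let $D_s=F_s^+(\mathbf u)-\min_\Delta F_s^+\ge0$ and $S_t=F_t^+(\mathbf b_t)-\min_\Delta F_t^+$. Using (14) and $0\le\psi\le\beta/2$, we have

$$\begin{aligned}\kappa\big(f_t(\mathbf b_t)-f_t(\mathbf u)\big)&=S_t-D_t+(1-\kappa)\big(F_t(\mathbf u)-F_t(\mathbf b_t)\big)\\&\le S_t-D_t+(1-\kappa)\sum_{s=0}^{t-1}H_{ts}D_s+\frac{\kappa\beta}2.\end{aligned}$$

Sum over $t$. For $s\ge1$, the coefficient of $D_s$ is $(1-\kappa)c_s-1\le0$. Since $D_0\le\beta/2$,

$$\sum_t\big(f_t(\mathbf b_t)-f_t(\mathbf u)\big)\le\frac1\kappa\sum_tS_t+\frac\beta2\Big(T+\frac\chi\kappa\Big).\tag{15}$$

No convexity has been used so far.

Let the columns of $\mathbf U$ be an orthonormal basis of $\mathbf 1^\perp$. Put $\mathbf z_t=\mathbf U^\top\mathbf r_t$, so that $\|\mathbf z_t\|_2^2\le2d\delta^2$. Define

$$\mathbf B_t=m\sum_sV_{ts}\mathbf z_s\mathbf z_s^\top+\beta\mathbf I,\qquad\mathbf B_t^+=\kappa m\mathbf z_t\mathbf z_t^\top+(1-\kappa)\mathbf B_t,$$

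and $\mathbf B_0^+=(1-\kappa)\beta\mathbf I$. For $\mathbf b=\mathbf b_t+\mathbf U\boldsymbol\xi\in\Delta$, optimality gives $\nabla F_t(\mathbf b_t)^\top(\mathbf b-\mathbf b_t)\ge0$. Hence

$$F_t^+(\mathbf b)\ge F_t^+(\mathbf b_t)+\kappa\ell'(\mathbf r_t^\top\mathbf b_t)\mathbf z_t^\top\boldsymbol\xi+\tfrac12\boldsymbol\xi^\top\mathbf B_t^+\boldsymbol\xi.$$

Minimizing the right side over all $\boldsymbol\xi$ gives

$$S_t\le\tfrac12\kappa^2G^2\,\mathbf z_t^\top(\mathbf B_t^+)^{-1}\mathbf z_t.\tag{16}$$

Let $\Lambda_s=\log\det\mathbf B_s^+-\log\det\mathbf B_0^+$. The matrix $\mathbf B_s^+-\mathbf B_0^+$ is positive semidefinite with trace at most $2md\delta^2$. Therefore

$$0\le\Lambda_s\le\Lambda:=d\log\Big(1+\frac{2m\delta^2}{(1-\kappa)\beta}\Big).$$

As in (14), $\mathbf B_t\succeq\sum_{s\ge0}H_{ts}\mathbf B_s^+$. Applying $1-x\le-\log x$ to eigenvalues, we obtain

$$\begin{aligned}\kappa m\,\mathbf z_t^\top(\mathbf B_t^+)^{-1}\mathbf z_t&=d-(1-\kappa)\operatorname{tr}\big((\mathbf B_t^+)^{-1}\mathbf B_t\big)\\&\le\kappa d+(1-\kappa)\sum_{s\ge0}H_{ts}\Big[d-\operatorname{tr}\big((\mathbf B_t^+)^{-1}\mathbf B_s^+\big)\Big]\\&\le\kappa d+(1-\kappa)\sum_{s\ge0}H_{ts}(\Lambda_t-\Lambda_s).\end{aligned}\tag{17}$$

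Finally, $\sum_t\sum_{s\ge0}H_{ts}(\Lambda_t-\Lambda_s)=\sum_t(1-c_t)\Lambda_t\le\chi\Lambda$. Combining (15)–(17) proves (7). □

### B. Remaining Implications of Theorem 1

*Proof of (c)$\Rightarrow$(a):* Fix $\kappa\in(0,1/2]$ and set $\beta=\kappa$. Choose $\mathbf V\in\mathcal S_\kappa$ with $\mathbf V\approx\mathbf W$, and let $\mathbf H$ be its target matrix. By (6), $\mathbf V\mathbf 1\le\mathbf H\mathbf 1$. Hence (4) gives

$$\sum_s(1-c_s)\le\sum_t\big(1-(\mathbf V\mathbf 1)_t\big)=o(T).$$

Also $(c_s-1)_+\le2\kappa$, so $\chi\le2\kappa T+o(T)$. By Theorem 2, the portfolios $\mathbf b_t'$ computed from $\mathbf V$ have average regret at most $O(\kappa\log(1/\kappa))+o(1)$.

Let $\mathbf b_t$ be computed from $\mathbf W$, and put $E_t=\sum_s(W_{ts}-V_{ts})f_s$. The objective $F_t$ for $\mathbf V$ is $\beta$-strongly convex, and $\mathbf b_t$ minimizes $F_t+E_t$. Thus

$$\frac\beta2\|\mathbf b_t-\mathbf b_t'\|_2^2\le F_t(\mathbf b_t)-F_t(\mathbf b_t')\le2\max_\Delta|E_t|.$$

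For each fixed $\mathbf b$, the time average of $|E_t(\mathbf b)|$ is at most $G\delta\|\mathbf W-\mathbf V\|_\square$. Each $E_t$ is $(C+1)G\delta$-Lipschitz in the $\ell_1$ norm. For a finite $\epsilon$-net $\mathcal N$ of $\Delta$ in that norm, it follows that

$$\frac1T\sum_t\max_\Delta|E_t|\le(C+1)G\delta\epsilon+|\mathcal N|G\delta\|\mathbf W-\mathbf V\|_\square.$$

Since $\epsilon$ is arbitrary, the left side tends to zero uniformly over markets. The two strategies therefore have total losses within $o(T)$ of each other. Letting $\beta_n=\kappa_n$ tend to zero sufficiently slowly proves (a). □

*Proof of (a)$\Rightarrow$(b):* In the market $\mathbf r_t=ag_t\mathbf e_1$, the objective is $\varphi_t(b_1)+\psi(\mathbf b)$, where $\varphi_t(x)=\sum_sW_{ts}\ell(ag_sx)$. We have

$$|\varphi_t'|\le CGa,\qquad|\varphi_t'+a(\mathbf W\mathbf g)_t|\le CLa^2.$$

Moving mass from asset $j$ to asset 1 changes the objective at the rate $\varphi_t'(b_1)+\beta(b_1-b_j)$.

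Suppose that $\beta_n\ge\beta_0>0$ along a subsequence. Take $\mathbf g=\mathbf 1$ and $a=\min\{\delta,1/(2L),\beta_0/(4CG)\}$. The rate is positive whenever $b_1>3/4$, so $b_{t,1}\le3/4$. Since $\ell'\le-1/2$ on $[0,a]$, the regret against $\mathbf e_1$ is at least $a/8$ per period. This contradicts (a), so $\beta_n\to0$.

Given $\epsilon$, take $a=\min\{\delta,\epsilon/(2CL)\}$ and $n$ so large that $\beta_n<a\epsilon/2$. If $(\mathbf W\mathbf g)_t>\epsilon$, the rate is negative everywhere and $b_{t,1}=1$. If $(\mathbf W\mathbf g)_t<-\epsilon$, it is positive everywhere and $b_{t,1}=0$. Thus weighted FTRL is mean-based. □

### C. Proofs of Lemmas 1–3

*Proof of Lemma 1:* By (4) and the Lipschitz continuity of $\sigma_\gamma$, replacing $\mathbf g$ by $\mathbf g-c$ reduces (8) to the case $c=0$. Choose a constant $K\ge\|\mathbf g\|_\infty+1$. Fix $\epsilon>0$, and let $a$ be given by Definition 2.

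For $\zeta\in[0,\gamma]$, run the strategy on $\mathbf r_t=(a/K)(g_t-\zeta)\mathbf e_1$, and let $x_t=b_{t,1}$. Since $\ell(z)\ge-z$,

$$\langle(\mathbf g-\zeta)\mathbf x\rangle\ge-K\rho_n/a.$$

The set $B=\{t:|(\mathbf W\mathbf 1)_t-1|>\epsilon\}$ has size $o(T)$. Suppose that $t\notin B$ and $|(\mathbf W\mathbf g)_t-\zeta|>(K+1)\epsilon$. Then $(\mathbf W(\mathbf g-\zeta))_t/K$ has modulus greater than $\epsilon$ and has the sign of $(\mathbf W\mathbf g)_t-\zeta$. With at most $\epsilon T$ exceptions, $x_t$ is then within $\epsilon$ of $\mathbb 1[(\mathbf W\mathbf g)_t>\zeta]$. Because $\zeta\ge0$, we conclude that

$$\langle\mathbf g\,\mathbb 1[\mathbf W\mathbf g>\zeta]\rangle\ge-K\Big(\frac{\rho_n}a+2\epsilon+\frac{|B|}T+\big\langle\mathbb 1[\,|\mathbf W\mathbf g-\zeta|\le(K+1)\epsilon\,]\big\rangle\Big).$$

Average over $\zeta$ uniform on $[0,\gamma]$. The left side becomes $\langle\mathbf g\,\sigma_\gamma(\mathbf W\mathbf g)\rangle$, and the last term in parentheses averages to at most $2(K+1)\epsilon/\gamma$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (8).

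Next, let $\mathbf y$ be bounded with $\langle|\mathbf y|\rangle\to0$. Inequality (8) with $c=\gamma$ gives

$$\gamma\langle\sigma_\gamma(\mathbf W\mathbf y-\gamma)\rangle\le\langle|\mathbf y|\rangle+o(1).$$

So $(\mathbf W\mathbf y)_t\ge2\gamma$ in only $o(T)$ periods, and the same holds for $-\mathbf y$. Since $\mathbf W\mathbf y$ is bounded and $\gamma$ is arbitrary, $\langle|\mathbf W\mathbf y|\rangle\to0$. Apply this to $\mathbf y=(\mathbf A-\mathbf B)\mathbf x$, where $\mathbf x$ attains $\|\mathbf W(\mathbf A-\mathbf B)\|_\square$. □

*Proof of Lemma 2:* It suffices to treat an arbitrary sequence of vectors $\mathbf x$, since uniformity follows by choosing maximizers. For bounded $\mathbf x$, put

$$\mathbf g=\big(\mathbf x-(1-\kappa)\mathbf A\mathbf x\big)/\kappa,\qquad\mathbf y=\mathbf W\mathbf g.$$

Both are bounded. By (9), $\langle|\mathbf y-\mathbf A\mathbf x|\rangle\to0$.

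Suppose that $\mathbf x\le c$ entrywise, and let $\boldsymbol\sigma=\sigma_\gamma(\mathbf y-c-\gamma)$. Since $\mathbf x=\kappa\mathbf g+(1-\kappa)\mathbf A\mathbf x$,

$$\begin{aligned}-\gamma\langle\boldsymbol\sigma\rangle&\ge\langle(\mathbf x-c-\gamma)\boldsymbol\sigma\rangle\\&=\kappa\langle(\mathbf g-c-\gamma)\boldsymbol\sigma\rangle+(1-\kappa)\langle(\mathbf y-c-\gamma)\boldsymbol\sigma\rangle+o(1)\ \ge\ -o(1).\end{aligned}$$

Here the first term is controlled by (8), and the second is nonnegative. Hence $y_t\ge c+2\gamma$ in only $o(T)$ periods. As $\gamma$ is arbitrary, $\langle(\mathbf A\mathbf x-c)_+\rangle\to0$. For $\mathbf x\in[0,1]^T$, applying this to $-\mathbf x$ with $c=0$ and to $\mathbf x$ with $c=1$ proves the first two claims.

By the first claim, $\sigma_\gamma(y_t+2\gamma)=1$ in all but $o(T)$ periods. Inequality (8) with $c=-2\gamma$ then gives $\langle\mathbf g\rangle\ge-2\gamma-o(1)$. Letting $\gamma\to0$ proves the third claim. □

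*Proof of Lemma 3:* Let $\mathcal K$ be the convex hull of the matrices $\mathbf y\mathbf x^\top$ with $\mathbf x,\mathbf y\in\{\pm1\}^T$. Then

$$\|\mathbf A-\mathbf P\|_\square=\max_{\boldsymbol\Psi\in\mathcal K}\frac1T\sum_{s<t}(P_{ts}-A_{ts})\Psi_{ts}.$$

Since $\mathcal K$ is compact and convex, the minimax theorem lets us exchange this maximum with the infimum over $\mathbf P$. The left side of (10) therefore equals $-\frac1T\sum_{s<t}A_{ts}\Psi_{ts}$ for some $\boldsymbol\Psi\in\mathcal K$ with $\Psi_{ts}\ge0$ for all $s<t$.

Write $\boldsymbol\Psi=\mathbb E[\mathbf y\mathbf x^\top]$ for a random pair of sign vectors, and draw $J$ independent copies of the pair. Collect the $t$-th entries of the copies of $\mathbf y$ in $Y_t\in\{\pm1\}^J$, and define $X_s$ similarly. The variable $Z_{ts}=Y_t^\top X_s/J$ has mean $\Psi_{ts}$ and variance at most $1/J$. For $s<t$, its mean is nonnegative, so

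$$0\le\mathbb E(Z_{ts})_+-\Psi_{ts}=\mathbb E(Z_{ts})_-\le\mathbb E|Z_{ts}-\Psi_{ts}|\le J^{-1/2}.$$

For each realization and each $v\in\{\pm1\}^J$, define $\mathbf x^v\in[0,1]^T$ by $x_s^v=(v^\top X_s/J)_+$. Then

$$\frac1T\sum_{s<t}A_{ts}(Z_{ts})_+=\frac1T\sum_t(\mathbf A\mathbf x^{Y_t})_t\ge-\sum_v\langle(\mathbf A\mathbf x^v)_-\rangle\ge-2^J\nu.$$

Taking expectations and combining the last two displays proves (10). □

### D. Proof of Theorem 3

*Upper bound:* Let $F_t$ be the objective of Algorithm 1, and put $\tilde f_t=f_t-\varepsilon f_{t-M}$. Since $\varepsilon=(1-\kappa)^M$, the function $F_t$ is the untruncated EWMA objective for the losses $\tilde f_t$. Thus (15) holds for these losses, with $\chi=1$ and

$$F_t^+=\kappa\tilde f_t+(1-\kappa)F_t=F_{t+1}-\kappa\psi.$$

Replacing $\tilde f_t$ by $f_t$ changes the regret by at most $2G\delta\varepsilon$ per period. On $\mathbf 1^\perp$, the Hessian of $F_t^+$ is at least

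$$\mathbf B_t^+=m\sum_{k=0}^{M-1}\kappa(1-\kappa)^k\mathbf z_{t-k}\mathbf z_{t-k}^\top+(1-\kappa)\beta\mathbf I.$$

Write $\|\mathbf z\|_*^2=\mathbf z^\top(\mathbf B_t^+)^{-1}\mathbf z$. Since $\beta=1/M$, every $\|\mathbf z_s\|_*^2$ is $O(M)$. The argument for (16) gives

$$S_t\le\tfrac12\kappa^2G^2\big(\|\mathbf z_t\|_*+\varepsilon\|\mathbf z_{t-M}\|_*\big)^2=\tfrac12\kappa^2G^2\big(\|\mathbf z_t\|_*^2+O(\varepsilon M)\big).$$

We also have

$$\kappa m\mathbf z_t\mathbf z_t^\top\preceq\mathbf B_t^+-(1-\kappa)\mathbf B_{t-1}^++\kappa m\varepsilon\,\mathbf z_{t-M}\mathbf z_{t-M}^\top.$$

With $\Lambda_t=\log\det\mathbf B_t^+$, the argument for (17) then gives

$$\kappa m\|\mathbf z_t\|_*^2\le\kappa d+(1-\kappa)(\Lambda_t-\Lambda_{t-1})+O(\kappa\varepsilon M).$$

The differences telescope, and $\Lambda_t$ is bounded in $t$. Hence

$$\bar\rho\le\frac{G^2d\kappa}{2m}+O(\kappa\varepsilon M+\beta+\varepsilon).$$

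Finally, $\kappa\le(\log M+\log\log M)/M$, so the error term is $O(1/M)$. This proves (11).

*Lower bound:* We erase the strategy's memory with zero returns, as in [11], and apply the standard mutual information bound [26]. Let $k=\lceil M/\log M\rceil$. For $\mathbf b\in\Delta$, define the probability vector $\mathbf q(\mathbf b)=(\mathbf 1+\delta\mathbf b)/(N+\delta)$.

Draw $\mathbf u$ uniformly from $\Delta$, once. The market repeats a cycle of $k$ active periods followed by $M$ periods of zero returns. In an active period, $\mathbf r_t=\delta\mathbf e_{J_t}$, where the $J_t$ are independent with law $\mathbf q(\mathbf u)$ given $\mathbf u$. Then

$$f_t(\mathbf b_t)-f_t(\mathbf u)=\log\frac{q_{J_t}(\mathbf u)}{q_{J_t}(\mathbf b_t)}.$$

In an active period, $\mathbf b_t$ depends only on $t$ and the earlier outcomes of the same cycle. So $\prod_tq_{J_t}(\mathbf b_t)$ is a probability law on the cycle's outcomes $J^k$ that does not depend on $\mathbf u$. The expected regret against $\mathbf u$ in each cycle is therefore at least the mutual information $I(\mathbf u;J^k)$.

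The first $d$ coordinates of $\mathbf q(\mathbf u)$ have a finite differential entropy that does not depend on $k$. Empirical frequencies estimate each of them with mean squared error at most $1/(4k)$. By the Gaussian maximum entropy bound, their conditional entropy given $J^k$ is at most $\frac d2\log\frac{2\pi e}{4k}$. Thus $I(\mathbf u;J^k)\ge\frac d2\log k-O(1)$.

Since $R_{[T]}/T$ is bounded, the reverse Fatou lemma gives

$$\bar\rho\ge\mathbb E\limsup_T\frac{R_{[T]}}T\ge\frac{\frac d2\log k-O(1)}{k+M},$$

which is (12). □

### E. Proofs of Theorem 4 and Corollary 1

*Proof of (i):* Since $\kappa\le|1-(1-\kappa)\hat h|\le2$, condition (13) is equivalent to

$$\sup_\omega\big|(\kappa+(1-\kappa)\hat w)\hat h-\hat w\big|\to0.\tag{18}$$

Suppose that (13) holds, and take $H_{ts}=h_{t-s}$. Then $\mathbf W-\mathbf V$ is Toeplitz. Its $\|\cdot\|_\square$ norm is at most its spectral norm, which is at most the supremum in (13). So (c) holds.

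Conversely, suppose that $\mathbf W\approx\mathbf V\in\mathcal S_\kappa$, with target matrix $\mathbf H$. The column sums of $\mathbf H$ are bounded, so left multiplication by $\mathbf H$ preserves $\approx$. By (6),

$$\mathbf H\big(\kappa\mathbf I+(1-\kappa)\mathbf W\big)\approx\mathbf W.$$

Let $x_t=e^{i\omega t}$. The warm-up condition gives $\langle|\mathbf W\mathbf x-\hat w(\omega)\mathbf x|\rangle\to0$ uniformly in $\omega$. Consequently, also uniformly,

$$\big\langle\big|(\kappa+(1-\kappa)\hat w)\mathbf H\mathbf x-\hat w\mathbf x\big|\big\rangle\to0.$$

Multiply the $t$-th entry inside the modulus by $e^{-i\omega t}$ and average over $t$. This gives (18) with $h_k=\frac1T\sum_{t>k}H_{t,t-k}\ge0$. At $\omega=0$ we find $\sum_kh_k\to1$, so $h$ can be normalized.

*Proof of (ii):* For $q\in L^1(0,\infty)$, let $\hat q$ be its Fourier transform and let $\hat q_M$ be the frequency response of its discretization. We claim that

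$$\sup_{|\omega|\le\pi}|\hat q_M(\omega)-\hat q(M\omega)|\to0.\tag{19}$$

Both terms are bounded by $\|q\|_1$, so it suffices to consider smooth, compactly supported $q$. Their difference is then at most $|\omega|\|q\|_1$. Each term is also $O(1/(M|\omega|))$, by summation or integration by parts. This proves (19).

Suppose that the scheme is universal, and fix $\kappa$. By (18) and (19),

$$\big(\kappa+(1-\kappa)\hat p(\xi)\big)\hat h(\xi/M)\to\hat p(\xi)\qquad\text{for every }\xi.$$

The first factor cannot vanish, since that would force $\hat p(\xi)=0$ and hence $\kappa=0$. So $\hat h(\xi/M)$ has a continuous limit. By Lévy's continuity theorem, this limit is the transform of a probability law $\eta_\kappa$ on $[0,\infty)$, and

$$p=\kappa\eta_\kappa+(1-\kappa)\,\eta_\kappa*p.\tag{20}$$

Iterating gives $p=\kappa\sum_{j\ge1}(1-\kappa)^{j-1}\eta_\kappa^{*j}\ge0$. Put $\Phi=1/\tilde p-1$. By (20), $\tilde\eta_\kappa=1/(1+\kappa\Phi)$. Thus $\Phi/(1+\kappa\Phi)=(1-\tilde\eta_\kappa)/\kappa$ is a Bernstein function. Finite pointwise limits of Bernstein functions are Bernstein functions [22, Ch. 3], so letting $\kappa\to0$ shows that $\Phi$ is one, and hence so is $1/\tilde p$.

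Conversely, suppose that $1/\tilde p=1+\Phi$ is a Bernstein function. Since $\Phi(0+)=0$, so is $\kappa\Phi$. Therefore $1/(1+\kappa\Phi)$ is completely monotone with limit one at zero, and it is the Laplace transform of a probability law $\eta_\kappa$ [22, Chs. 1 and 3]. Uniqueness of Laplace transforms gives (20). As above, $p\ge\kappa\eta_\kappa$, so $\eta_\kappa$ has a density. Let $h$ be its discretization. Then (19) and (20) imply (18). □

*Proof of Corollary 1:* Nonnegativity was shown above. By (20), $X$ has the law of $Y+BX'$, where $Y\sim\eta_\kappa$, $B\sim\text{Bernoulli}(1-\kappa)$ and $X'\sim p$ are independent.

If $\mathbb Ee^{sX}$ were finite for all $s>0$, then

$$\mathbb Ee^{sY}=\frac{\mathbb Ee^{sX}}{\kappa+(1-\kappa)\mathbb Ee^{sX}}<\frac1{1-\kappa}\qquad\text{for all }s>0.$$

This forces $Y=0$ and hence $X=0$ almost surely, which is impossible for a variable with a density.

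If $\mathbb EX^2<\infty$, then $\mathbb EY=\kappa\mathbb EX$ and $\kappa\mathbb EX^2=\mathbb EY^2+2(1-\kappa)\mathbb EY\,\mathbb EX$. Thus $\mathbb EX^2\ge2(1-\kappa)(\mathbb EX)^2$. Let $\kappa\to0$. □

### F. Proof of Theorem 5

We use markets $\mathbf r_t=r_t\mathbf e_1$ with $|r_t|\le2a$, where $2a=\min\{\delta,1/(2L)\}$. Put $y_t=-r_t\ell'(r_t/N)$. Since $-\ell'\in[1/2,3/2]$ on $[-2a,2a]$, every value $y_t\in[-a,a]$ can be realized, and $y_t=a$ implies $r_t\ge2a/3$.

Let $x_t=b_{t,1}-1/N$, let $v_t$ be the sum of row $t$ of $\mathbf W$, and let $\beta'=\beta N/(N-1)$. By strict convexity, assets $2,\dots,N$ receive equal weights. As a function of $b_1-1/N$, the objective has derivative $-(\mathbf W\mathbf y)_t$ at zero and second derivative in $[\beta',\beta'+L\delta^2v_t]$. Hence $x_t$ has the sign of $(\mathbf W\mathbf y)_t$, and

$$\min\Big\{\frac1N,\ \frac{|(\mathbf W\mathbf y)_t|}{\beta'+L\delta^2v_t}\Big\}\le|x_t|\le\frac{|(\mathbf W\mathbf y)_t|}{\beta'}.\tag{21}$$

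Call row $t$ *responsive* if $4av_t\ge\beta'$ and at least half of its weight lies on the last $\tau$ periods.

*Many rows are responsive.* Given an interval $I$ of length $\tau$, set $y_t=-a$ before $I$ and $y_t=a$ on $I$. If $t\in I$ is not responsive, then either $(\mathbf W\mathbf y)_t<0$ or $|x_t|<1/4$ by (21). In both cases $b_{t,1}\le3/4$, so period $t$ contributes at least $a/12$ to the regret against $\mathbf e_1$. The other periods of $I$ contribute nonnegative amounts.

If $\text{SA-R}_T^{(\tau)}\le a\tau/24$ on every market, at least half of the rows in every such interval are therefore responsive. In total, at least $T/4$ rows are responsive.

*Responsive rows can be exploited.* Let $\xi_t$ be independent uniform signs, put $\epsilon=a/(16\sqrt\tau)$, and set

$$y_t=\frac a2\xi_t-\epsilon\operatorname{sign}(x_t).$$

By convexity, the regret in period $t$ against $\mathbf 1/N$ is at least $-y_tx_t$. Since $x_t$ is independent of $\xi_t$, this quantity has expectation $\epsilon\,\mathbb E|x_t|\ge0$.

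For a responsive row, the Cauchy–Schwarz inequality shows that $Z=(\mathbf W\boldsymbol\xi)_t$ has $\mathbb EZ^2\ge v_t^2/(4\tau)$. Also $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $|Z|\ge v_t/(4\sqrt\tau)$ with probability at least $3/16$. On that event,

$$|(\mathbf W\mathbf y)_t|\ge\frac a2|Z|-\epsilon v_t\ge\epsilon v_t.$$

Using (21) and $\beta'\le4av_t$, we obtain

$$\mathbb ER_{[T]}\ge\frac T4\cdot\frac3{16}\cdot\epsilon\min\Big\{\frac1N,\ \frac\epsilon{4a+L\delta^2}\Big\}\ge\frac{cT}\tau$$

for some $c\in(0,a/24]$ depending only on $N$, $\delta$ and $\ell$. Some realization of the signs gives a fixed market with at least this regret. □
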